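\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{Stochastically Stable Polarization in Coordination Games:
A Short Proof by Flow Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider asynchronous best response with mutations (BRM) in a
two-action coordination game played by $N$ agents with two risk
attitudes. Assuming that best responses have no ties and that the
\emph{polarized state} is an equilibrium, Mohammadi, Fong, and Zhang
proved that this state is stochastically stable exactly when two
inequalities hold, and uniquely so exactly when both are strict. Their
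proof uses Young's resistance-tree theorem. We give a short,
self-contained proof of the whole characterization, including the
equality cases. It rests on the fact that a stationary chain enters a set
as often as it leaves it, and it needs neither trees nor a classification
of the zero-noise recurrent classes. It also gives an explicit bound:
when both inequalities are strict, the polarized state has stationary
probability at least $1-(N+2)\eps$ at every mutation probability
$\eps\in(0,1/2)$.
\end{abstract}

\section{Introduction}

A coordination game has several strict equilibria, and best-response
learning can come to rest at any of them. Stochastic stability
distinguishes among them by asking where the population spends its time
when agents make rare mistakes~\cite{KMR,Young}.

Risk attitudes affect the answer. Mohammadi, Gao, and Zhang~\cite{MGZ}
showed this for agents who evaluate payoffs by the entropic risk measure
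(ERM). Mohammadi, Fong, and Zhang~\cite{MFZ} then placed two risk
attitudes in one well-mixed population. Their main
theorem~\cite[Theorem~IV.3]{MFZ} determines when the \emph{polarized
equilibrium}, where the two subpopulations use different actions, is
stochastically stable. The criterion consists of one inequality for each
subpopulation. This suggests a question: \emph{can the theorem be proved
by looking at one subpopulation at a time?}

The proof in~\cite{MFZ}, the only one we know of, treats the
subpopulations jointly. It finds all zero-noise recurrent classes with a
potential function, computes six minimum resistances, compares nine
rooted trees, and applies Young's theorem~\cite[Theorem~4]{Young}. The
closest earlier result is due to Neary~\cite{Neary}, whose groups have
different payoffs and revise simultaneously. As observed in~\cite{MFZ},
his condition has the same large-population form. Related models add
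costly information about opponents~\cite{Rozzi}, or anticoordinating and
imitating agents~\cite{LRR}. The usual shortcut around tree comparisons
is Ellison's radius--modified coradius test~\cite{Ellison}. That test is
only sufficient, and applied to the polarized state it can fail even when
this state is uniquely selected (Section~\ref{sec:example}).

We instead estimate the stationary distribution directly, by balancing
probability flows across the levels of two counts. The number of
$A$-players in one subpopulation gives a lower bound on the probability
that this subpopulation is unanimous. The total number of $A$-players
gives an upper bound on the probability of polarization. A symmetry
handles the other subpopulation, and a union bound finishes the proof.
The only result we quote from Markov chain theory is that a finite
irreducible chain has a unique stationary distribution, which is
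positive.

The model and the characterization belong to~\cite{MFZ}, and our tools
are classical. Flow balance across a cut is in Kelly~\cite[Ch.~1]{Kelly}.
Birth--death product formulas are standard for homogeneous two-action
populations~\cite{Blume,Sandholm}. Averaging transition probabilities
over a hidden coordinate is the exact aggregation of a Markov
chain~\cite{Meyer}, and bounding such averages is a known way to bound
stationary probabilities~\cite{DS}. Our contribution is to show that two
elementary estimates of this kind give the exact criterion, together with
a bound at positive noise.

\section{Preliminaries}

We recall the model of~\cite{MFZ} and keep its notation.

\subsection{Coordination games and entropic risk attitudes}

Each of $N$ agents chooses $A$ or $B$, with payoff matrix
\[
\begin{array}{c|cc}
 & A & B\\ \hline
A & a & b\\
B & c & d
\end{array},
\qquad a>c,\quad d>b.
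\]
Let $q$ be the number of $A$-players in the whole population. Every agent
expects her opponent to choose $A$ with probability $x=q/N$. With risk
parameter $\beta$, she values a random payoff $Z$ at
$\beta^{-1}\log\mathbb E[e^{\beta Z}]$, or at $\mathbb E[Z]$ if
$\beta=0$. The value of $A$ minus the value of $B$ therefore has the sign
of
\[
x\,\frac{e^{\beta a}-e^{\beta c}}{\beta}
-(1-x)\,\frac{e^{\beta d}-e^{\beta b}}{\beta},
\]
where the fractions are read as $a-c$ and $d-b$ at $\beta=0$. Both
fractions are positive. Hence there is a threshold $\tau(\beta)\in(0,1)$
such that she prefers $A$ when $x>\tau(\beta)$ and $B$ when
$x<\tau(\beta)$.

\subsection{Two subpopulations and population state}

Subpopulation $k\in\{1,2\}$ has $n_k$ agents with a common threshold
$\tau_k$, and $n_1+n_2=N$. A state $s=(s_1,s_2)=(i,j)$ lists the numbers
of $A$-players in the two subpopulations, so $q=i+j$. The coordinated
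states and the polarized state are
\[
C_B=(0,0),\qquad C_A=(n_1,n_2),\qquad P=(n_1,0).
\]
Throughout, we impose the hypotheses of~\cite[Theorem~IV.3]{MFZ}.

\begin{assumption}[Separated thresholds without ties]
\label{ass:main}
We have $0<\tau_1<n_1/N<\tau_2<1$ and $N\tau_1,N\tau_2\notin\mathbb Z$.
\end{assumption}

Put $K_k=\lfloor N\tau_k\rfloor$. The best response in subpopulation $k$
is $A$ if $q>K_k$ and $B$ otherwise, and
\begin{equation}
0\le K_1<n_1\le K_2<N.
\label{eq:range}
\end{equation}
Thus $C_B$, $C_A$, and $P$ are \emph{equilibria}: in each, every agent
plays her best response. All arguments below apply to arbitrary integers
satisfying Eq.~\eqref{eq:range}. The two integers that decide selection
are the \emph{margins}
\[
\alpha_1:=n_1-2K_1-1,\qquad \alpha_2:=2K_2+1-N-n_1.
\]

\section{Learning Dynamics, Symmetry, and Resistances}

\subsection{BRM dynamics and stochastic stability}

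Fix $\eps\in(0,1/2)$. In each period one agent, drawn uniformly, revises.
She takes her best response with probability $1-\eps$, and otherwise
makes a \emph{mistake} and takes the other action. A reviser in
subpopulation $k$ thus chooses $A$ with probability
\[
b_k(s)=\begin{cases}1-\eps,&q>K_k,\\ \eps,&q\le K_k.\end{cases}
\]
With $e_k$ the $k$th unit vector, the transitions between distinct states
have probabilities
\begin{equation}
\begin{aligned}
M^\eps(s,s+e_k)&=\frac{n_k-s_k}{N}\,b_k(s),\\
M^\eps(s,s-e_k)&=\frac{s_k}{N}\,\bigl(1-b_k(s)\bigr).
\end{aligned}
\label{eq:chain}
\end{equation}
Every move to a neighboring state has probability at least $\eps/N$. The
chain is therefore irreducible and has a unique, positive stationary
distribution $\pi=\pi^\eps$. By Cramer's rule, each $\pi^\eps(s)$ is a
rational function of $\eps$. Being bounded, it has a limit $\pi^*(s)$ as
$\eps\to0$.

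\begin{definition}[Stochastic stability~\cite{Young}]
A state $s$ is \emph{stochastically stable} if $\pi^*(s)>0$. We write SSE
for a stochastically stable equilibrium.
\end{definition}

\subsection{Symmetry between the subpopulations}
\label{sec:symmetry}

Exchange the names of the two actions and of the two subpopulations. The
state $(i,j)$ becomes $(n_2-j,n_1-i)$. Since $q\le K_k$ is equivalent to
$N-q>N-1-K_k$, the relabeled chain again has the form~\eqref{eq:chain},
with parameters
\[
(n_1',n_2',K_1',K_2')=(n_2,\,n_1,\,N-1-K_2,\,N-1-K_1).
\]
These satisfy Eq.~\eqref{eq:range}, and $\alpha_1'=\alpha_2$. The
polarized state remains the polarized state, $C_A$ and $C_B$ trade
places, and the event $\{j=0\}$ becomes $\{i'=n_1'\}$. Each proposition
below has two statements related by this symmetry, so we prove only the
first.

\subsection{The margins as differences of resistances}

The \emph{resistance} of a possible transition is the order to which its
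probability vanishes as $\eps\to0$. By Eq.~\eqref{eq:chain}, a change of
state has resistance one if it is a mistake and zero otherwise. The
minimum total resistance $r(u,v)$ of a path from $u$ to $v$ is thus the
least number of mistakes on such a path. The following count is part
of~\cite[Proposition~III.4]{MFZ} and uses the same paths. We need it only
to state the criterion in both of its original forms.

\begin{proposition}[Margins and resistances]
\label{prop:resistance}
We have
\begin{align*}
r(P,C_B)-r(C_B,P)&=\alpha_1,\\
r(P,C_A)-r(C_A,P)&=\alpha_2.
\end{align*}
\end{proposition}

\begin{proof}
A path from $C_B$ to $P$ must raise $q$ from each of the values
$0,\dots,K_1$. A path from $P$ to $C_B$ must lower $i$ from each of the
values $K_1+1,\dots,n_1$. All these steps are mistakes, and the straight
paths along $j=0$ contain no others. Hence $r(C_B,P)=K_1+1$ and
$r(P,C_B)=n_1-K_1$.
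\end{proof}

\section{Stochastic Stability of the Polarized Equilibrium}

We now prove two bounds on $\pi$ and read off the theorem. Both bounds
hold for all $\eps\in(0,1/2)$, whatever the signs of the margins.

\subsection{Two bounds from flow balance}

Start the chain from $\pi$. The probability of being in a set $D$ of
states is then constant in time, so at every step
\begin{equation}
\Pr(\text{the step leaves }D)=\Pr(\text{the step enters }D).
\label{eq:balance}
\end{equation}
By stationarity, this common value is the same for all steps.

The first bound uses the fact that once $i>K_1$, subpopulation~1 prefers
$A$ regardless of what subpopulation~2 does. Set
\[
\delta:=\frac{\eps}{1-\eps}<1,\qquad
\lambda:=\frac{N+\eps}{N+1-\eps}<1.
\]

\begin{proposition}[Unanimity within a subpopulation]
\label{prop:lower}
We have
\[
\pi(i=n_1)\ge\frac{(1-\eps)^{n_1}}{1+\lambda\delta^{\alpha_1}},
\qquad
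\pi(j=0)\ge\frac{(1-\eps)^{n_2}}{1+\lambda\delta^{\alpha_2}}.
\]
\end{proposition}

\begin{proof}
Write $n=n_1$ and $K=K_1$. For $0\le\ell\le n$, let
\[
w_\ell:=\pi(i=\ell)\Big/\binom n\ell,\qquad
\theta_\ell:=\mathbb E_\pi[\,b_1(s)\mid i=\ell\,].
\]
For $\ell<n$, Eq.~\eqref{eq:balance} with $D=\{i\le\ell\}$ reads
\[
(n-\ell)\,\theta_\ell\,\pi(i=\ell)
=(\ell+1)(1-\theta_{\ell+1})\,\pi(i=\ell+1),
\]
that is, $w_\ell/w_{\ell+1}=(1-\theta_{\ell+1})/\theta_\ell$.

We always have $\theta_\ell\ge\eps$, and $\theta_\ell=1-\eps$ for
$\ell>K$. To bound $\theta_K$, put $y:=\pi(j\ge1\mid i=K)$. Stationarity
gives $\pi(K,1)\ge(\eps/N)\,\pi(K,0)$, so $y\ge(\eps/N)(1-y)$. Hence
$y\ge\eps/(N+\eps)$ and
$\theta_K=\eps+(1-2\eps)y\ge\eps/\lambda$. Therefore,
\[
\frac{w_\ell}{w_{\ell+1}}\le
\begin{cases}
\delta,&\ell>K,\\
\lambda,&\ell=K,\\
1/\delta,&\ell<K.
\end{cases}
\]
Multiplying these ratios gives $w_\ell\le\delta^{n-\ell}w_n$ for
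$\ell>K$, and
\[
w_\ell\le\delta^{-(K-\ell)}\,\lambda\,\delta^{n-K-1}w_n
=\lambda\delta^{\alpha_1+\ell}w_n
\]
for $\ell\le K$. By the binomial theorem,
\begin{align*}
1=\sum_{\ell=0}^n\binom n\ell w_\ell
&\le w_n\sum_{\ell=0}^n\binom n\ell
\bigl(\delta^{n-\ell}+\lambda\delta^{\alpha_1+\ell}\bigr)\\
&=w_n\,(1+\lambda\delta^{\alpha_1})(1+\delta)^n.
\end{align*}
This is the claim, since $w_n=\pi(i=n)$ and $1+\delta=1/(1-\eps)$.
\end{proof}

The proof does not require the chain to be reversible, or the coordinate
$i$ to be Markov. Subpopulation~2 enters only through the averages
$\theta_\ell$.

\begin{proposition}[Comparison with the coordinated states]
\label{prop:upper}
With $L:=(2N)^N$, we have
\[
\eps^{\alpha_1}\pi(P)\le L\,\pi(C_B),\qquad
\eps^{\alpha_2}\pi(P)\le L\,\pi(C_A).
\]
\end{proposition}

\begin{proof}
Again write $n=n_1$ and $K=K_1$. Everyone prefers $B$ when $q\le K$. For
$\ell<K$, Eq.~\eqref{eq:balance} with $D=\{q\le\ell\}$ therefore reads
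\[
(N-\ell)\,\eps\,\pi(q=\ell)=(\ell+1)(1-\eps)\,\pi(q=\ell+1).
\]
Hence $\pi(q=K)\le(2N\eps)^K\pi(C_B)$.

Now take $D=\{q\le K\}$. A given step leaves $D$ with probability at most
$\eps\,\pi(q=K)$. If the chain starts at $P$ and each of its first $n-K$
steps lowers $i$, then step $n-K$ enters $D$. This event has probability
at least $(\eps/N)^{n-K}\pi(P)$. By Eq.~\eqref{eq:balance},
\[
(\eps/N)^{n-K}\pi(P)\le\eps\,(2N\eps)^K\pi(C_B).
\]
Thus $\eps^{\alpha_1}\pi(P)\le2^KN^n\pi(C_B)\le L\,\pi(C_B)$.
\end{proof}

\subsection{The stability criterion}

The next theorem is~\cite[Theorem~IV.3]{MFZ}, with the explicit
bound~\eqref{eq:rate} added.

\begin{theorem}[Stochastically stable polarized equilibrium]
\label{thm:main}
Under Assumption~\ref{ass:main}, the following are equivalent:
\begin{enumerate}
\item[(i)] $P$ is stochastically stable;
\item[(ii)] $r(C_B,P)\le r(P,C_B)$ and $r(C_A,P)\le r(P,C_A)$;
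\item[(iii)] $2K_1+1\le n_1\le2K_2+1-N$.
\end{enumerate}
Furthermore, $P$ is the unique SSE exactly when both inequalities in
(iii) are strict. In that case $\pi^*(P)=1$, and indeed
\begin{equation}
\pi^\eps(P)\ge1-(N+2)\eps\quad\text{for all }\eps\in(0,1/2).
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Condition (iii) says that $\alpha_1,\alpha_2\ge0$. So does (ii), by
Proposition~\ref{prop:resistance}.

If some $\alpha_k<0$, Proposition~\ref{prop:upper} gives
$\pi(P)\le L\eps^{-\alpha_k}\to0$, so $P$ is not stochastically stable.

Suppose from now on that $\alpha_1,\alpha_2\ge0$. Since $P$ is the only
state with $i=n_1$ and $j=0$,
\begin{equation}
\pi(P)\ge\pi(i=n_1)+\pi(j=0)-1.
\label{eq:union}
\end{equation}
We have $\delta^{\alpha_k}\le1$ and $\lambda\to N/(N+1)$. By
Proposition~\ref{prop:lower}, each probability on the right has limit at
least $(N+1)/(2N+1)$. Hence $\pi^*(P)\ge1/(2N+1)>0$, which completes the
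proof of the equivalence.

If $\alpha_1=0$, Proposition~\ref{prop:upper} gives
$\pi^*(C_B)\ge\pi^*(P)/L>0$, so $C_B$ is a second SSE. If $\alpha_2=0$,
the same holds for $C_A$.

Finally, if $\alpha_1,\alpha_2\ge1$, then
$1+\lambda\delta^{\alpha_k}\le1+\delta=1/(1-\eps)$.
Proposition~\ref{prop:lower}, Eq.~\eqref{eq:union}, and Bernoulli's
inequality give
\[
\pi(P)\ge(1-\eps)^{n_1+1}+(1-\eps)^{n_2+1}-1\ge1-(N+2)\eps.
\]
Thus $\pi^*(P)=1$, and no other state is stochastically stable.
\end{proof}

The factor $\lambda$ is needed only when both margins vanish. Without it,
Proposition~\ref{prop:lower} would give each unanimity event limiting
probability at least $1/2$, which does not force the events to overlap.
The gain comes from the possibility that a mistake in subpopulation~2
pushes subpopulation~1 over its threshold.

\subsection{Example: Polarization at positive noise}
\label{sec:example}

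The running example of~\cite{MFZ} has $N=100$, $n_1=30$, $K_1=2$, and
$K_2=87$. Its margins are $\alpha_1=25$ and $\alpha_2=45$, so $P$ is the
unique SSE. Eq.~\eqref{eq:rate} adds that $\pi^\eps(P)>0.98$ whenever
$\eps\le10^{-4}$.

If $n_1=10$ instead, the margins are $5$ and $65$, and the same
conclusions hold. Now $8$ mistakes lead from $P$ to $C_B$, whereas
leaving the basin of $C_A$ takes $N-K_2=13$. The radius of $P$ is
therefore at most $8$, and its modified coradius is at least $13$.
Ellison's test~\cite{Ellison} requires the radius to be the larger, so it
does not apply to $\{P\}$.

\section{Concluding Remarks}

Two flow-balance estimates and a symmetry give the full criterion
of~\cite{MFZ} for stochastically stable polarization. They also explain
its form: a positive margin makes the corresponding subpopulation
unanimous in the small-noise limit, whatever the other margin is.

Our argument uses single-agent revisions and a common mutation
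probability. It concerns the stationary distribution and gives no bound
on convergence times. We have not rederived the welfare and intervention
results of~\cite{MFZ}. The latter also require deciding between $C_A$ and
$C_B$ when $P$ is not selected.

\section{AI Disclosure}

This paper, including its proofs, was written by Claude, an AI system.
The proofs have not been checked by a proof assistant.

\end{document}
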